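\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{e}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Si}{Si}

\begin{document}

\title{The Rigidity Threshold for Positive Space-Time Correlations of Spartan Random Fields in up to Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Space-time covariance functions derived from Langevin equations are permissible by construction, but their sign is not evident when the energy contains a curvature term. We determine it for the Spartan model with rigidity $\eta_1$ and curvature coefficient $\mu>0$ in $d\le3$ spatial dimensions. The equilibrium field is known to be positively correlated for $\eta=\eta_1/\sqrt{\mu}\ge2$. We prove that the space-time covariance is positive at all lags if and only if $\eta\ge\eta_c=6/\sqrt5$. For $2\le\eta<\eta_c$ both marginal covariances are positive, and yet the dynamics creates negative correlations. As $\eta\uparrow\eta_c$, they first appear after a number of relaxation times asymptotic to $\frac{4}{25}(\eta_c-\eta)^{-2}\,|\ln(\eta_c-\eta)|$. We also treat products of any number of operators $a_j^2-\nabla^2$ with $a_j>0$, in any dimension, and obtain a necessary and sufficient condition for positivity throughout space at all sufficiently large time lags.
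\end{abstract}

\section{Introduction}

The sign of a covariance function is among the first properties examined when a model is chosen for space-time data. Models with negative values are built on purpose to describe hole effects~\cite{DeIaco25}. On the other hand, a Gaussian field is \textit{associated}, meaning that any two increasing functions of its values are nonnegatively correlated, exactly when its covariance is nonnegative~\cite{Pitt82}. The sign can often be read from a closed formula. Such a formula is usually lacking for models defined by an equation of motion~\cite{Bakka20,Jones97}.

Spartan spatial random fields (SSRFs) are defined by an energy functional with gradient and curvature terms~\cite{H03,HE07}. Hristopulos and Tsantili~\cite{HT15} let these fields relax under a Langevin equation driven by white noise. They obtained the covariance
\begin{equation}
\label{eq:ssrf}
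C(\bfr,\tau)=\int_{\R^d}\frac{d\bfk}{(2\pi)^d}\,\E^{i\bfk\cdot\bfr}\,
\frac{\eta_0\,\xi^d\;\E^{-\tilde D|\tau|\,(1+\eta_1k^2\xi^2+\mu k^4\xi^4)}}{1+\eta_1k^2\xi^2+\mu k^4\xi^4},
\end{equation}
where $\eta_0,\xi,\tilde D>0$. Closed forms are available for $\mu=0$~\cite{HT15,HT16}. For $\mu>0$, which is needed for finite variance in $d=2,3$, the integral was studied in~\cite{HT15} by expansion and by quadrature, and oscillations were reported for negative rigidity. At $\tau=0$, the explicit formulas of~\cite{HE07} show that oscillations stop when $\eta=\eta_1/\sqrt\mu$ reaches $2$. We ask whether a field that is positively correlated in equilibrium remains so across time.

As a function of $\tau>0$, the covariance~\eqref{eq:ssrf} solves a fourth-order parabolic equation, so no maximum principle applies. For the biharmonic heat equation, nonnegative, nonzero, smooth data of compact support give solutions that eventually become positive on each compact set, but that are negative somewhere at all large times~\cite{GG08}. The closest result on global positivity known to us is that of Grunau, Miyake and Okabe~\cite{GMO21}. Their sufficient condition, for the same equation in $d\ge3$, is that $k^{(d-1)/2}$ times the Fourier transform of the datum be positive and nonincreasing. It covers power laws and excludes integrable data. In probabilistic terms, we ask when $\E^{-tP}/P$ is a multiple of a characteristic function for a quartic polynomial $P$. By Marcinkiewicz's theorem, $\E^{-tP}$ alone never is~\cite{Lukacs70}.

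We show that for $d\le3$ and $\mu>0$ the function~\eqref{eq:ssrf} is positive at all lags exactly when
\[
\eta\ \ge\ \eta_c=\frac{6}{\sqrt5}=2.683\ldots
\]
We also find, to leading order, the time lag at which negative values first occur just below $\eta_c$. Behind the threshold is a condition on $P$ along the horizontal line through its complex zero nearest to the real axis. For polynomials of the diffusion operator~\cite{Yaremchuk12} that split into factors $a_j^2-\nabla^2$, we prove that this condition decides the sign at large time lags in every dimension.

Several of our tools are classical. The necessary condition comes from the ridge property of analytic characteristic functions~\cite{Lukacs70}. Our integral representation is of the Gil-Pelaez type~\cite{GP51}, curves of constant phase are familiar from stable laws~\cite{Zolotarev86}, and successive lobes of oscillatory integrals are compared in~\cite{GMO21}. At $\eta_c$, an inflection point of $u\mapsto P(iu)$ meets the first zero of that function. The same kind of inflection point causes the transition in front propagation found by Dee and van Saarloos~\cite{Dee88}.

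Section~\ref{sec:prelim} fixes the notation and collects estimates for oscillatory integrals. Section~\ref{sec:nec} derives the necessary condition. Section~\ref{sec:contour} expresses the covariance as a contour integral and gives a positivity criterion based on the phase of the integrand. Section~\ref{sec:large} treats operators of any order at large time lags (Theorem~\ref{thm:large}). Section~\ref{sec:all} establishes the SSRF threshold at all lags (Theorem~\ref{thm:main}), and Section~\ref{sec:onset} the onset of negative correlations (Theorem~\ref{thm:onset}). Conclusions follow in Section~\ref{sec:concl}.

\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Covariance Functions}

Let $P$ be an even real polynomial of degree $2n\ge4$ that is positive on $\R$. With $k=\|\bfk\|$ and $r=\|\bfr\|$, define
\begin{equation}
\label{eq:C}
C_d(r,t)=\int_{\R^d}\frac{d\bfk}{(2\pi)^d}\,\E^{i\bfk\cdot\bfr}\,\frac{\E^{-tP(k)}}{P(k)} .
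\end{equation}
For $t>0$ this is a Schwartz function of $\bfr$, and $C_d(0,t)>0$. If $d<2n$, it is continuous up to $t=0$. Otherwise it is the covariance of a generalized field. The SSRF covariance~\eqref{eq:ssrf} equals $\eta_0\mu^{-d/4}\,C_d\big(r/(\mu^{1/4}\xi),\tilde D|\tau|\big)$ for
\begin{equation}
\label{eq:Pssrf}
P(k)=1+\eta k^2+k^4,\qquad \eta>-2 .
\end{equation}
Replacing $P(k)$ by $cP(\lambda k)$ with $c,\lambda>0$ only changes the units of $r$, $t$ and $C_d$. For $t>0$, different dimensions are linked by the standard identities
\begin{equation}
\label{eq:walk}
C_d(r,t)=\int_{-\infty}^{\infty}dx\;C_{d+1}\big(\sqrt{r^2+x^2},t\big),
\qquad \frac{\partial C_d}{\partial r}=-2\pi r\,C_{d+2}.
\end{equation}
Hence positivity at a given time lag passes to all lower dimensions.

We call $P$ \textit{factorable} if
\begin{equation}
\label{eq:fact}
P(k)=\prod_{j=1}^n(k^2+a_j^2),\qquad 0<a=a_1\le\dots\le a_n .
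\end{equation}
In that case $C_d(r,0)>0$, because it is a convolution of the positive Green functions of the operators $a_j^2-\nabla^2$. The polynomial~\eqref{eq:Pssrf} is factorable exactly when $\eta\ge2$, and then $a_2=1/a$ and $\eta=a^2+a^{-2}$.

\subsection{Oscillatory Integrals}

We use three standard facts.

\begin{itemize}
\item[(F1)] \textit{Monotone amplitudes.} Let $A\ge0$ be nonincreasing, and let $\int_0^Wf\ge-c$ for all $W$, where $c\ge0$. Integration by parts gives $\int_0^WAf\ge-cA(0)$.

\item[(F2)] \textit{Lobes.} Let $g\ge0$ be nonincreasing. In an integral of $\pm g(\phi)\sin\phi$, each complete positive lobe outweighs the next negative one. Hence the integral over any interval is at least the contribution of the first, possibly incomplete, negative lobe in it. It is nonnegative if the interval starts at the beginning of a positive lobe.

\item[(F3)] \textit{Van der Corput's estimate}~\cite[Ch.~VIII, \S1.2]{Stein93}. If $\Phi$ is real and $|\Phi^{(p)}|\ge\Lambda$ on an interval, with $p\ge2$, then $|\int\E^{i\Phi}\psi|\le c_p\Lambda^{-1/p}\|\psi\|$. Here $\|\psi\|=\sup|\psi|+\int|\psi'|$ on that interval, and $c_p$ depends only on $p$. This norm is submultiplicative.
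\end{itemize}

We write $\Si(x)=\int_0^xd\phi\,\sin\phi/\phi$. The only tabulated values needed are $\Si(\pi)=1.8519\ldots$ and $\Si(2\pi)=1.4181\ldots$, whose difference is less than $0.434$.

\begin{lemma}
\label{lem:cubic}
Let $\Phi(w)=yw-bw^3$ with $y\ge0$ and $b>0$. Set $M=\max_{w\ge0}\Phi$ and $I(W)=\int_0^W dw\,\sin\Phi(w)/w$. Then $I(W)\ge-1.17$ for all $W\ge0$. If $M\ge\pi/4$, then $I(W)\ge0$ for all $W\ge0$.
\end{lemma}

\begin{proof}
For $y=0$ we have $I(W)=-\Si(bW^3)/3>-0.62$. For $y>0$, put $w=w_*x$ with $w_*=\sqrt{y/3b}$, so that
\begin{equation}
\label{eq:M}
M=2bw_*^3=\tfrac23\,yw_*,\qquad \Phi=\tfrac12M(3x-x^3).
\end{equation}
When $\Phi$ is the integration variable, $\sin\Phi$ carries the weight $1/\rho$, where $\rho=|x\,d\Phi/dx|=\frac32M|x-x^3|$. The function $\rho$ increases on $[0,1/\sqrt3]$ and on $[1,\infty)$, so (F2) applies on both.

Integrals from $0$ to a point of $[0,1/\sqrt3]$ are therefore nonnegative. Any part of $[1/\sqrt3,1]$ contributes at least $-\ln\sqrt3>-0.55$. On $[1,\infty)$, the first negative lobe either lies in $[1,\sqrt3]$ or is the lobe $-\pi\le\Phi\le0$, on which $\rho\ge3|\Phi|$. Its size is at most $\ln\sqrt3$ in the first case and $\Si(\pi)/3$ in the second. So every integral starting at $x=1$ exceeds $-0.62$. Adding these bounds proves the first claim.

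On $[0,1]$ we have $\rho\le\Phi$. If $\pi/4\le M\le\pi$, the integrand is nonnegative there, and its integral is at least $\Si(\pi/4)\ge\sin(\pi/4)>0.62$. If $M>\pi$, the first lobe contributes at least $\Si(\pi)>1.85$. On $[0,1/\sqrt3]$ we have $\rho\ge\frac34\Phi$, so what follows the first lobe in that interval contributes at least $-\frac43\cdot0.434>-0.58$. The second claim follows because $1.85>0.58+0.55+0.62$.
\end{proof}

\section{A Necessary Condition for Positive Correlations}
\label{sec:nec}

Let $a$ be the smallest distance from a zero of $P$ to the real axis, in agreement with~\eqref{eq:fact}. For $t>0$ the function $f=\E^{-tP}/P$ is holomorphic in $|\im k|<a$ and decays rapidly along horizontal lines. A contour shift gives $C_1(|x|,t)=O(\E^{-u|x|})$ for each $u<a$, and hence
\[
f(w+iu)=\int_{-\infty}^\infty dx\;\E^{-iwx+ux}\,C_1(|x|,t),\qquad 0\le u<a .
\]
If $C_d(\cdot,t)\ge0$, then $C_1(\cdot,t)\ge0$ by~\eqref{eq:walk}, and we obtain the \textit{ridge inequality}
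\begin{equation}
\label{eq:ridge}
|f(w+iu)|\le f(iu),\qquad w\in\R,\quad 0\le u<a .
\end{equation}
For a suitable $w$ the left side is unbounded as $u\uparrow a$. Thus $P(ia)=0$.

Suppose now that $C_d(\cdot,t)\ge0$ along a sequence $t\to\infty$. Taking $t$-th roots in~\eqref{eq:ridge} gives $\re P(w+iu)\ge P(iu)$. Letting $u\uparrow a$, we arrive at
\begin{equation}
\label{eq:cond}
\re P(w+ia)\ge0\qquad\text{for all } w\in\R .
\end{equation}

For the SSRF with $-2<\eta<2$, the polynomial has no imaginary zero, so negative values occur at every $t>0$. For $\eta\ge2$,
\[
\re P(w+ia)=w^4+(a^{-2}-5a^2)\,w^2 .
\]
Condition~\eqref{eq:cond} then reads $a^4\le1/5$, which is $\eta\ge5^{1/2}+5^{-1/2}=\eta_c$. Consequently, for $\eta<\eta_c$ the SSRF covariance takes negative values at all sufficiently large time lags.

\section{Covariance Function from Contour Integration}
\label{sec:contour}

Let $P$ be factorable with $a_1<a_2$. After a change of units it becomes
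\begin{equation}
\label{eq:Pi}
\Pi(k)=z\prod_{j=2}^n(1+\sigma_jz),\qquad z=1+k^2,\qquad \sigma_j=\frac{a^2}{a_j^2-a^2}>0 .
\end{equation}
In this section $C_d$ refers to $\Pi$, we take $r,t>0$, and we do not assume~\eqref{eq:cond}.

\subsection{Representation on the Line through the Pole}

Let $d=2m+3$ with $m\ge0$. The \textit{reverse Bessel polynomials} $\vartheta_0=1$, $\vartheta_1=x+1$, $\vartheta_2=x^2+3x+3,\dots$ satisfy
\[
\Big(-\frac1r\frac{\partial}{\partial r}\Big)^m\frac{\E^{-\kappa r}}{r}=\frac{\vartheta_m(\kappa r)\,\E^{-\kappa r}}{r^{2m+1}} .
\]
We start from $C_3=(2\pi^2r)^{-1}\int_0^\infty dk\,k\sin(kr)\,\E^{-t\Pi}/\Pi$ and apply~\eqref{eq:walk} $m$ times. With $dz=2k\,dk$, this gives
\begin{equation}
\label{eq:H}
C_d(r,t)=\frac{\vartheta_m(r)\,\E^{-r}}{(2\pi)^{m+2}\,r^{2m+1}}\;H,\qquad
H=\im\int_{k=0}^{\infty}F\,dz,
\end{equation}
where
\[
F(k)=\frac{\vartheta_m(-ikr)}{\vartheta_m(r)}\;\frac{\E^{r+ikr-t\Pi(k)}}{\Pi(k)} .
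\]
The coefficients of $\vartheta_m$ are positive, so $C_d$ and $H$ have the same sign.

On the line $k=w+i$, $w>0$, we have $z=w^2+2iw$. Define real polynomials $R$ and $J$, the \textit{phase} $\Phi$, and an angle $\theta$ by
\begin{gather*}
\Pi(w+i)=R(w)+i\,[\,2w+J(w)\,],\qquad
\Phi(w)=yw-tJ(w),\qquad y=r-2t,\\
\theta(w)=\arg z+\sum_{j\ge2}\arg(1+\sigma_jz)>0 .
\end{gather*}
We deform the path in~\eqref{eq:H} so that it follows the imaginary axis towards $k=i$, passes that point along a small quarter circle, and continues along $k=w+i$. The first piece is real. The residue of $F\,dz$ at $k=i$ is $1$, so the quarter circle contributes $i\pi/2$ in the limit. Therefore
\begin{equation}
\label{eq:line}
H=\frac\pi2+\im\int_0^\infty\frac{dw}{w}\;B(w)\,\E^{-tR(w)+i\Phi(w)},
\end{equation}
where
\[
B(w)=\frac{\vartheta_m\big(r(1-iw)\big)}{\vartheta_m(r)}\;\frac{2w(w+i)}{\Pi(w+i)} .
\]
The function $B$ is rational, has no real poles, and satisfies $B(0)=1$. Its first factor is a convex combination of the powers $(1-iw)^l$ with $0\le l\le m$. All bounds on $B$ used below are thus uniform in $r$.

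\subsection{A Phase Criterion}

The next lemma decides the sign of $H$ without any information on the modulus of the integrand.

\begin{lemma}
\label{lem:phase}
If $\Phi(w)\le\theta(w)$ for all $w>0$, then $H>0$.
\end{lemma}

\begin{proof}
The zeros of $\vartheta_m$ lie in the open left half-plane~\cite{Grosswald78}. Hence $F$ is holomorphic and has no zeros on the half-strip $\{k=w+iu:\ w\ge0,\ 0\le u\le1\}$ with the point $i$ removed. It is positive on the side $w=0$. The branch $h=\arg F$ that vanishes on this side is the harmonic function
\[
h=rw+\arg\vartheta_m\big(r(u-iw)\big)-t\im\Pi-\arg z-\sum_{j\ge2}\arg(1+\sigma_jz).
\]
Here $z$ lies in the closed first quadrant, with $\im z=2uw$. Grouping the nonreal zeros of $\vartheta_m$ in conjugate pairs shows that $\arg\vartheta_m(r(u-iw))\le0$.

We record the sign of $h$ in three places.
\begin{itemize}
\item On the top side, $h\le\Phi-\theta\le0$.
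\item Near $k=i$ we have $rw-t\im\Pi=O(w)$ and $\arg z\ge2uw/|z|$. So $h<0$ there when $w>0$.
\item On the bottom side, $h>0$ for $w>0$. Indeed, $h$ is the argument of $\E^{ix}\vartheta_m(-ix)=ix^{m+1}[j_m(x)+iy_m(x)]$ at $x=rw$. It increases strictly, because the spherical Bessel functions have Wronskian $j_my_m'-j_m'y_m=x^{-2}$.
\end{itemize}

Let $\Omega_W=\{0<w<W,\ 0<u<1,\ h>0\}$. Its closure avoids $k=i$. Its boundary consists of the segment $[0,W]$, a part of the side $w=W$, and a finite union $\Gamma_W$ of analytic arcs on which $h=0$. Orient the boundary with $\Omega_W$ on the left. By the Cauchy--Riemann equations, the derivative of $\ln|F|$ along $\Gamma_W$ equals the inward normal derivative of $h$, which is nonnegative. Since $F>0$ on $\Gamma_W$, we have $dF\ge0$ there.

By Cauchy's theorem, $\oint_{\partial\Omega_W}z\,dF=0$. The contribution of the side $w=W$ tends to zero as $W\to\infty$. Since $zF$ is real at $k=0$, integration by parts yields
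\[
H=-\im\int_{k=0}^\infty z\,dF=\lim_{W\to\infty}\int_{\Gamma_W}(\im z)\,dF .
\]
The last integrand is nonnegative. As $h$ takes both signs inside the half-strip, $\Gamma_W$ contains a fixed interior arc for all large $W$. That arc makes a strictly positive contribution.
\end{proof}

\section{Correlations at Large Time Lags}
\label{sec:large}

We now show that~\eqref{eq:cond} is also sufficient at large time lags. Let $P$ be factorable and satisfy~\eqref{eq:cond}. The continuous argument of $P(w+ia)$ tends to $0$ as $w\to\infty$. It tends to $p\pi/2$ as $w\downarrow0$, where $p$ is the multiplicity of the zero $ia$. By~\eqref{eq:cond} it never exceeds $\pi/2$, so $p=1$. We may thus use~\eqref{eq:Pi}, with $R\ge0$ and $\theta\le\pi/2$. Fix an odd $d\ge3$.

\subsection{The Region $r\le2t$}

On the line $k=w+i$ we have $|\Pi|\ge|z|$ and $\arg z\le\theta\le\pi/2$. Hence $\im\Pi\ge\im z=2w$, that is, $J\ge0$. For $y\le0$ it follows that $\Phi\le0$, and Lemma~\ref{lem:phase} gives $H>0$.

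\subsection{The Region $r\ge2t$}

Let $e_1,e_2,\dots$ be the elementary symmetric functions of the $\sigma_j$, so that $\Pi=z+e_1z^2+e_2z^3+\cdots$. Then
\[
R=(1-4e_1)\,w^2+O(w^4),\qquad J=\beta w^3+O(w^5),\qquad \beta=4e_1-8e_2 .
\]
From $R\ge0$ we get $e_1\le1/4$. Since $2e_2\le e_1^2$, this gives $\beta>0$. Choose $w_2>0$ so that $R$ increases and $J'''\ge\beta$ on $[0,w_2]$. For large $t$, put $w_1=t^{-1/4}<w_2$ and split the integral~\eqref{eq:line} into three parts. The following estimates are uniform in $y\ge0$.

On $[0,w_1]$ we replace $B$ by $1$ and $J$ by $\beta w^3$. The error is $O(w_1+tw_1^5)=O(t^{-1/4})$. By Lemma~\ref{lem:cubic} and (F1) with $A=\E^{-tR}$, the imaginary part of the resulting integral is at least $-1.17$.

On $[w_1,w_2]$ we have $|\Phi'''|\ge\beta t$ and $\|B\E^{-tR}/w\|=O(t^{1/4})$. By (F3) this part is $O(t^{-1/12})$.

On $[w_2,\infty)$ we write $\E^{-tR}=\E^{-R}\,\E^{-(t-1)R}$. The last factor lies in $[0,1]$ and has at most $2n$ intervals of monotonicity, so $\|B\E^{-tR}/w\|=O(1)$. The degree of $J$ is exactly $2n-1\ge3$. By (F3) this part is $O(t^{-1/(2n-1)})$.

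Altogether $H\ge\pi/2-1.17-o(1)$, which is positive for large $t$.

\subsection{The Criterion}

We have shown that $C_d(\cdot,t)>0$ for large $t$ in each odd dimension $d\ge3$. The identities~\eqref{eq:walk} extend this to all $d$ and give monotonicity in $r$. Together with Section~\ref{sec:nec}, this proves the following dichotomy.

\begin{theorem}
\label{thm:large}
Let $P(k)=\prod_{j=1}^n(k^2+a_j^2)$ with $n\ge2$ and $a=\min_ja_j>0$, and let $d\ge1$.
\begin{enumerate}
\item[(i)] If $\re P(w+ia)\ge0$ for all real $w$, there is $t_0=t_0(P,d)$ such that $C_d(\cdot,t)$ is positive and strictly decreasing on $[0,\infty)$ for every $t\ge t_0$.
\item[(ii)] Otherwise $C_d(\cdot,t)$ takes negative values for every sufficiently large $t$.
\end{enumerate}
\end{theorem}

The Jones--Zhang models $P=(k^2+a^2)^n$ with $n\ge2$~\cite{Jones97} fall under (ii), since $ia$ is a multiple zero. This is so although their spatial marginals are Mat\'ern covariances.

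For $n\le4$ and $a_1<a_2$, the criterion reduces to the single inequality
\begin{equation}
\label{eq:sum}
\sum_{j\ge2}\frac{a^2}{a_j^2-a^2}\le\frac14 .
\end{equation}
Indeed, in that case
\[
R=(1-4e_1)w^2+(e_1-12e_2+16e_3)w^4+(e_2-24e_3)w^6+e_3w^8 .
\]
For at most three positive numbers, $3e_2\le e_1^2$ and $9e_3\le e_1e_2$. So all four coefficients are nonnegative when $e_1\le1/4$. The reduction fails for $n=5$: the polynomial $(k^2+1)(k^2+17)^4$ satisfies~\eqref{eq:sum}, but has $R=-w^4/64+O(w^6)$.

\section{The SSRF Covariance at All Lags}
\label{sec:all}

\subsection{The Critical Rigidity}

Let $d=3$, $\eta=\eta_c$ and $r,t>0$. Then $\Pi=z(1+z/4)$, and
\[
R=\frac{w^4}{4},\qquad \Phi=yw-tw^3,\qquad \theta=\arctan\frac{8+4w^2}{w^3}.
\]
A direct calculation gives $B=U-iwV$, where
\[
U=\frac{1+w^2/2+w^4/8}{q},\qquad V=\frac{1+3w^2/8}{q},\qquad q=1+\Big(w+\frac{w^3}{8}\Big)^2 .
\]
The function $V$ is the derivative of $\arctan(w+w^3/8)$, so $\int_0^\infty V=\pi/2$. The function $U$ is positive and decreasing, since with $x=w^2$,
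\[
\frac{dU}{dx}=-\frac{x^4+8x^3+24x^2+128x+256}{512\,q^2}.
\]
We can thus absorb the constant in~\eqref{eq:line} and write
\begin{equation}
\label{eq:split}
H=\int_0^\infty dw\;V\,\big(1-\E^{-tw^4/4}\cos\Phi\big)
+\int_0^\infty dw\;U\,\E^{-tw^4/4}\,\frac{\sin\Phi}{w}.
\end{equation}
The first integral is strictly positive. Let $M=\max_{w\ge0}\Phi$. We distinguish three cases.

\medskip\noindent
\textit{Case 1: $\Phi\le\theta$ everywhere.} Lemma~\ref{lem:phase} gives $H>0$. This case includes $y\le0$, so we assume $y>0$ from now on.

\medskip\noindent
\textit{Case 2: $M\ge\pi/4$.} The second integral in~\eqref{eq:split} is nonnegative by Lemma~\ref{lem:cubic} and (F1). Hence $H>0$.

\medskip\noindent
\textit{Case 3: $M<\pi/4$, and $\Phi(w)>\theta(w)$ for some $w>0$.} Then $\theta(w)<\pi/4$, which forces $w>4$. Also $\Phi(w)>0$, which forces $w<\sqrt3\,w_*$. Thus $w_*>2$, and~\eqref{eq:M} with $b=t$ gives
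\[
r=y+2t=\frac{3M}{2w_*}+\frac{M}{w_*^3}<1 .
\]
For such $r$ we return to the real axis, where
\[
C_3(r,t)=\frac1{2\pi^2r}\int_0^\infty dk\;\frac{k\sin kr}{1+k^2}\;\frac{\E^{-t\Pi}}{1+z/4}.
\]
The last factor decreases strictly to zero. After integration by parts and the substitution $x=kr$, it suffices to show that
\[
\int_0^Xdx\;\frac{x\sin x}{x^2+r^2}>0\qquad\text{for all }X>0 .
\]
On $[1/\pi,\pi]$ we have $x/(x^2+r^2)\ge\pi/(1+\pi^2)>0.28$. So the first lobe exceeds $0.28\,[1+\cos(1/\pi)]>0.53$. For $x\ge\pi$ the weight is decreasing and is at most $1/x$. By (F2), the rest of the integral exceeds $-0.434$, and the claim follows.

\medskip
The three cases show that $C_3(r,t)>0$ at all lags when $\eta=\eta_c$.

\subsection{Larger Rigidities}

Let $\eta>\eta_c$, and keep $\Pi=(k^4+6k^2+5)/4$. With $\lambda^2=\eta/6$,
\[
P(\lambda k)=4\lambda^4\,[\Pi(k)-\delta],\qquad \delta=\frac54-\frac{9}{\eta^2}\in\Big(0,\frac54\Big).
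\]
Since $\Pi\ge5/4$ on the real line,
\[
\frac{\E^{-t(\Pi-\delta)}}{\Pi-\delta}
=\E^{\delta t}\,\frac{\E^{-t\Pi}}{\Pi}+\delta\int_t^\infty ds\;\E^{\delta s}\,\frac{\E^{-s\Pi}}{\Pi}.
\]
The covariance for $\eta$ is therefore a positive mixture of critical covariances, and so it is positive. Dimensions $d=1,2$ follow from~\eqref{eq:walk}, and $t=0$ was covered in Section~\ref{sec:prelim}. Combining this with Section~\ref{sec:nec} and with Pitt's theorem~\cite{Pitt82}, we obtain the main result.

\begin{theorem}
\label{thm:main}
Let $d\in\{1,2,3\}$, $\mu>0$ and $\eta_1>-2\sqrt\mu$. For the covariance~\eqref{eq:ssrf}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\eta_1\ge6\sqrt{\mu/5}$.
\item[(ii)] $C(\bfr,\tau)>0$ for all $\bfr\in\R^d$ and $\tau\in\R$.
\item[(iii)] $C(\cdot,\tau)\ge0$ on $\R^d$ along some sequence $\tau\to\infty$.
\item[(iv)] The Gaussian space-time field with covariance $C$ is associated.
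\end{enumerate}
\end{theorem}

Some restriction on $d$ is unavoidable. Fix $P$ and $t>0$, and suppose that $C_d(\cdot,t)\ge0$ for every $d$. Then $\E^{-tP}/P$ is a radial positive definite function on every $\R^d$. By Schoenberg's theorem~\cite{Schoenberg38} it is a positive mixture of the Gaussians $\E^{-sk^2}$, $s\ge0$. This is impossible, because it decays faster than every Gaussian. For the same reason, $t_0(P,d)$ in Theorem~\ref{thm:large} must tend to infinity with $d$.

\section{Onset of Negative Correlations}
\label{sec:onset}

Just below the threshold, the normalized polynomial is $\Pi=z(1+\sigma z)$, where $4\sigma=1+\eps$ and $0<\eps<1$. Then
\[
R=-\eps w^2+\sigma w^4,\qquad \Phi=yw-4\sigma tw^3 .
\]
The amplitude $\E^{-tR}$ now rises to a single maximum $G$ at a point $w_0>0$, where
\[
w_0^2=\frac{\eps}{2\sigma},\qquad G=\exp\frac{t\eps^2}{1+\eps}.
\]
Put $L=\ln(1/\eps)$. We show that the sign first changes at $t\sim\frac14\eps^{-2}L$ as $\eps\to0$. By~\eqref{eq:walk}, it suffices to prove positivity before that time for $d=3$, and a sign change after it for $d=1$.

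\subsection{Positivity before the Onset}

Fix $0<\gamma<1/4$, and let $d=3$ and $t\le\gamma\eps^{-2}L$.

We first treat large $t$. For $y\le0$, Lemma~\ref{lem:phase} applies, so let $y\ge0$. If $t\eps^2>1$, then $L<\frac12\ln t$. Hence, for $t\ge1$,
\[
t\eps^2\le1+\tfrac{\gamma}{2}\ln t,\qquad G=O(t^{\gamma/2}).
\]
Split~\eqref{eq:line} at $w_1=t^{-1/4-\alpha}$, where $\alpha=(1/4-\gamma)/4$. On $[0,w_1]$, replacing $B\E^{-tR}$ by $1$ causes the error
\[
O\big(w_1+t\eps w_1^2+tw_1^4\big)=O\big(t^{-2\alpha}\sqrt{1+\ln t}\,\big).
\]
By Lemma~\ref{lem:cubic}, the imaginary part of the resulting integral is at least $-1.17$. On $[w_1,\infty)$ we have $|\Phi''|\ge6tw_1$ and $\|B\E^{-tR}/w\|=O(G/w_1)$. By (F3) this part is
\[
O\big(G\,t^{-1/2}w_1^{-3/2}\big)=O(t^{-\alpha/2}).
\]
The constants do not depend on $\eps$ or $y$. So there is $T=T(\gamma)$ such that $H>0$ whenever $T\le t\le\gamma\eps^{-2}L$.

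For $0\le t\le T$, write $H=\frac1{2i}\int_{k=-\infty}^{\infty}F\,dz$ and move the path to $\im k=3/2$. Only the pole $k=i$ is crossed, because the next one has modulus $\sqrt{1+1/\sigma}\ge\sqrt3$. This gives $H=\pi+O(\E^{-r/2})$, uniformly in $t\le T$ and $\eps$. So $H>0$ for $r\ge r_1$, with $r_1$ independent of $\eps$. On the compact set $[0,r_1]\times[0,T]$, the function $C_3$ converges uniformly as $\eps\to0$ to the critical covariance, which is strictly positive by Theorem~\ref{thm:main}.

For small $\eps$ we conclude that $C_3(r,t)>0$ for all $r$ and all $t\le\gamma\eps^{-2}L$.

\subsection{Sign Change after the Onset}

Fix $1/4<\gamma<1$, and set
\[
t=\gamma\eps^{-2}L,\qquad \alpha=\tfrac12\big(\gamma-\tfrac14\big),\qquad
\ell=\eps^{-3/4-\alpha},\qquad x_0=(2+6\eps)\,t .
\]
For $r=x_0$, both $\Phi$ and $R$ are stationary at $w_0$. Let $g$ be the centered normal density with standard deviation $\ell$. For real $v$, define the \textit{windowed transform}
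\[
N(v)=\int_{-\infty}^{\infty}dx\;C_1(|x|,t)\,\E^{x}\,g(x-x_0)\,\E^{-iv(x-x_0)} .
\]
If $C_1(\cdot,t)\ge0$, then $|N(w_0)|\le N(0)$. We show that this fails for small $\eps$.

Inserting~\eqref{eq:C} and putting $k=w+i$ gives
\[
N(v)=\frac1{2\pi}\int\frac{dw}{\Pi(w+i)}\;
\exp\Big[iwx_0-t\Pi(w+i)-\tfrac12\ell^2(w-v)^2\Big].
\]
The path may be taken along the real axis, with a semicircle of radius $1/t$ below $w=0$. The semicircle contributes $O(1)$, since $x_0=O(t)$ and $\ell\le t$. For real $w$ we have $|\Pi(w+i)|\ge2|w|$.

Let $v=0$. Since $t\eps=o(\ell^2)$, the exponential has modulus at most $\E^{-w^2}$ on the real axis. Therefore $N(0)=O(\ln t)=O(L)$.

Let $v=w_0$, and note that $\ell w_0$ is of order $\eps^{-1/4-\alpha}$. The real $w$ with $|w-w_0|>w_0/2$ contribute $O(Gt\,\E^{-\ell^2w_0^2/8})=o(1)$. For $|w-w_0|\le w_0/2$, the second derivative of $-tR+i\Phi$ is $O(tw_0)=o(\ell^2)$, and its first derivative vanishes at $w_0$. Substitute $w=w_0+s/\ell$ and divide the integrand by $G\,\E^{i\Phi(w_0)}/(2iw_0)$. The result tends to $\E^{-s^2/2}$ and is bounded in modulus by $2\E^{-s^2/2}$. By dominated convergence,
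\[
|N(w_0)|=\frac{G\,[1+o(1)]}{2\sqrt{2\pi}\;\ell w_0}+O(1).
\]
As $G\sim\eps^{-\gamma}$, this is of order $\eps^{-\alpha}$, and it exceeds $N(0)$ for small $\eps$. Hence $C_1(\cdot,t)$ takes negative values.

\subsection{The Onset in Terms of the SSRF Parameters}

For the polynomial~\eqref{eq:Pssrf} we have $P(ak)=(1-a^4)\,\Pi(k)$, with $\sigma=a^4/(1-a^4)$. Thus $t=(1-a^4)\tilde D|\tau|$ and $\eps=(5a^4-1)/(1-a^4)$. Expanding $\eta=a^2+a^{-2}$ at $a^4=1/5$ gives
\[
t\sim\tfrac45\,\tilde D|\tau|,\qquad \eps^2\sim\tfrac{125}{64}\,(\eta_c-\eta)^2 .
\]
Since $\frac54\cdot\frac14\cdot\frac{64}{125}=\frac4{25}$, the two preceding subsections prove the following.

\begin{theorem}
\label{thm:onset}
Let $d\in\{1,2,3\}$, $\mu>0$ and $2\le\eta=\eta_1/\sqrt\mu<\eta_c$. Let $\tau_*$ be the infimum of the lags $\tau>0$ at which the covariance~\eqref{eq:ssrf} is negative for some $\bfr$. Then, as $\eta\uparrow\eta_c$,
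\[
\tilde D\,\tau_*\sim\frac{4}{25}\;\frac{1}{(\eta_c-\eta)^2}\;\ln\frac{1}{\eta_c-\eta}.
\]
\end{theorem}

\section{Conclusions}
\label{sec:concl}

In $d\le3$, the space-time SSRF with $\mu>0$ has three regimes. For $-2<\eta<2$, the covariance changes sign at every time lag. For $\eta\ge6/\sqrt5$, it is positive everywhere and the field is associated, although the equation of motion has no maximum principle. For $2\le\eta<6/\sqrt5$, both marginal covariances are positive while the joint covariance changes sign. Near the upper end of this range the negative values are extremely small, because they appear late and $|C(\bfr,\tau)|\le\E^{-\tilde D|\tau|}\,C(\mathbf 0,0)$. The threshold would therefore be hard to locate by quadrature.

For factorable operators of any order and in any dimension, condition~\eqref{eq:cond} decides the sign at large time lags. We have not determined whether it gives positivity at all lags in $d\le3$ when the order exceeds four. The largest dimension in which the critical SSRF covariance is positive at all lags is also left open; we have shown only that it is finite and at least three.

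\begin{thebibliography}{99}

\bibitem{Bakka20}
H.~Bakka, E.~Krainski, D.~Bolin, H.~Rue, and F.~Lindgren.
\newblock The diffusion-based extension of the Mat\'ern field to space-time.
\newblock arXiv:2006.04917, 2020.

\bibitem{DeIaco25}
S.~De~Iaco and D.~Posa.
\newblock Characteristics of some isotropic covariance models with negative values.
\newblock \textit{Spatial Statistics}, 68:100905, 2025.

\bibitem{Dee88}
G.~T. Dee and W.~van Saarloos.
\newblock Bistable systems with propagating fronts leading to pattern formation.
\newblock \textit{Physical Review Letters}, 60:2641--2644, 1988.

\bibitem{GG08}
F.~Gazzola and H.-Ch. Grunau.
\newblock Eventual local positivity for a biharmonic heat equation in $\R^n$.
\newblock \textit{Discrete and Continuous Dynamical Systems, Series S}, 1:83--87, 2008.

\bibitem{GP51}
J.~Gil-Pelaez.
\newblock Note on the inversion theorem.
\newblock \textit{Biometrika}, 38:481--482, 1951.

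\bibitem{Grosswald78}
E.~Grosswald.
\newblock \textit{Bessel Polynomials}.
\newblock Lecture Notes in Mathematics 698. Springer, Berlin, 1978.

\bibitem{GMO21}
H.-Ch. Grunau, N.~Miyake, and S.~Okabe.
\newblock Positivity of solutions to the Cauchy problem for linear and semilinear biharmonic heat equations.
\newblock arXiv:2005.10975, 2020.

\bibitem{H03}
D.~T. Hristopulos.
\newblock Spartan Gibbs random field models for geostatistical applications.
\newblock \textit{SIAM Journal on Scientific Computing}, 24(6):2125--2162, 2003.

\bibitem{HE07}
D.~T. Hristopulos and S.~N. Elogne.
\newblock Analytic properties and covariance functions of a new class of generalized Gibbs random fields.
\newblock \textit{IEEE Transactions on Information Theory}, 53(12):4667--4679, 2007.

\bibitem{HT15}
D.~T. Hristopulos and I.~C. Tsantili.
\newblock Space-time models based on random fields with local interactions.
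\newblock arXiv:1503.01940, 2015.

\bibitem{HT16}
D.~T. Hristopulos and I.~C. Tsantili.
\newblock Space-time covariance functions based on linear response theory and the turning bands method.
\newblock arXiv:1612.06146, 2016.

\bibitem{Jones97}
R.~H. Jones and Y.~Zhang.
\newblock Models for continuous stationary space-time processes.
\newblock In \textit{Modelling Longitudinal and Spatially Correlated Data}, pages 289--298. Springer, 1997.

\bibitem{Lukacs70}
E.~Lukacs.
\newblock \textit{Characteristic Functions}.
\newblock Griffin, London, 2nd edition, 1970.

\bibitem{Pitt82}
L.~D. Pitt.
\newblock Positively correlated normal variables are associated.
\newblock \textit{Annals of Probability}, 10(2):496--499, 1982.

\bibitem{Schoenberg38}
I.~J. Schoenberg.
\newblock Metric spaces and completely monotone functions.
\newblock \textit{Annals of Mathematics}, 39(4):811--841, 1938.

\bibitem{Stein93}
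E.~M. Stein.
\newblock \textit{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}.
\newblock Princeton University Press, 1993.

\bibitem{Yaremchuk12}
M.~Yaremchuk and A.~Sentchev.
\newblock Multi-scale correlation functions associated with polynomials of the diffusion operator.
\newblock \textit{Quarterly Journal of the Royal Meteorological Society}, 138(668):1948--1953, 2012.

\bibitem{Zolotarev86}
V.~M. Zolotarev.
\newblock \textit{One-Dimensional Stable Distributions}.
\newblock American Mathematical Society, Providence, RI, 1986.

\end{thebibliography}

\end{document}
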